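# Complete Causal Discovery in Time Series with Autoregressive Hidden Confounders via Quadratically Many Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are rarely recorded together with all of their drivers. Constraint-based methods that allow hidden drivers use exponentially many conditional independence tests in the worst case, and they can miss conclusions that follow from stationarity. We remove both obstacles when every series, observed or hidden, depends on its own past at some lag. We classify the Markov equivalence classes of the infinite causal graph by a finite signature and determine exactly which causal relations each class fixes. We then learn the signature with no sparsity assumption. With $n$ observed series, at most $N$ series in total, maximum lag $\tau$, lag-1 self-edges and no instantaneous effects, the algorithm runs in polynomial time and uses $O(n^2(\tau+\log N))$ exact tests. In terms of a bound $L$ on causal delays, the count is $\Theta(n^2(\tau+\log L))$, which is optimal. The results extend to unequal self-lags and instantaneous effects. The autoregression assumption is sharp: exempting a single series, observed or hidden, forces $\Omega(2^n)$ tests.

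## 1 INTRODUCTION

In climate, physiology and economics, some causes of the measured series go unmeasured, and these causes usually have memory of their own. The algorithms tsFCI [Entner and Hoyer, 2010], SVAR-FCI [Malinsky and Spirtes, 2018] and LPCMCI [Gerhardus and Runge, 2020] allow hidden series. They assume that the causal graph repeats over time, and they search for separating sets with conditional independence (CI) tests.

This approach has two weaknesses. The search is exponential in the worst case, and its output can omit causal conclusions that stationarity implies [Gerhardus, 2024]. Autocorrelated confounders are considered especially difficult because they create dependence at every lag.

Gao et al. [2026] proposed to deduce the shape of separating sets from stationarity and autoregressive edges. They assume lag-1 self-edges, no hidden series and no instantaneous effects. They then show that a suitable minimal set separating $Y_t$ from its own distant past locates the parents of $Y_t$ up to one shift. With exact tests, they report a cost of $O(n^2\tau)$ for their algorithm MSSD. They leave hidden confounders open and explain why their argument fails for unequal self-lags.

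We solve the discovery problem with all three restrictions removed. The key observation is that self-edges connect every hidden variable to the remote past, where no finite conditioning set can block a path. Within each connected component relevant to a test, all hidden variables therefore act as one vertex. What remains can be learned without searching over subsets, except for instantaneous parents.

The paper contributes three results:

1. **A classification.** A finite signature is a complete invariant of Markov equivalence (Theorem 2.7). It tells us which ancestral and direct causal relations hold in all, some or none of the equivalent graphs (Theorem 2.8).
2. **A sound and complete algorithm.** Without instantaneous effects, it takes polynomial time and a number of tests quadratic in $n$ (Theorem 3.1). In the setting of Gao et al., with a bounded number of parent series per target, it lowers the cost from $O(n^2\tau)$ to $O(n(\tau+\log n))$.
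3. **Lower bounds.** These counts are optimal for lag-1 self-edges, and one series without a self-edge makes the problem exponential (Theorem 4.1).

### 1.1 Related Work

PCMCI [Runge et al., 2019], MSSD and CEDAR [Fesanghary, 2026] assume that there are no hidden confounders. We take two ideas from Gao et al. [2026]. One is to test a variable against its own distant past. The other is to shift a path backwards and reconnect it through self-edges, as in their Lemmas C.7 and C.10.

For hidden confounders, Gerhardus [2024] characterizes the ancestral graphs that arise on a fixed window and obtains complete orientations by enumeration. Gerhardus et al. [2023] decide separation in a known infinite graph, and show that lag-1 self-edges simplify the search for common ancestors. Malinsky and Spirtes [2018] and Mastakouri et al. [2021] observe that hidden memory destroys separating sets. The latter exclude such memory in their completeness theorem, which concerns a single target. Adedayo [2026] uses the same phenomenon as a diagnostic. We know of no earlier complete method for this model that needs only polynomially many tests.

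Outside time series, Claassen et al. [2013] obtain polynomially many tests for ancestral graphs of bounded degree, and Franquesa Monés et al. [2026] prove upper and lower bounds for DAGs. Eichler [2012] and Mogensen and Hansen [2020] condition on entire histories, which gives a different independence model.

## 2 AUTOREGRESSIVE CAUSAL FRAMEWORK: THE SIGNATURE

Section 2.1 defines the model and its signature, Section 2.2 lists the assumptions, and Section 2.3 states the structural results.

### 2.1 Preliminaries

Capital letters denote series, and $X_t$ is the variable of $X$ at time $t$. Lowercase letters also denote variables, and $t(x)$ is the time of $x$. We write $\mathbf{PA}(x)$ for the parents and $\mathbf{AN}(x)$ for the ancestors of $x$, with $x\in\mathbf{AN}(x)$. Let $[r]=\{1,\dots,r\}$.

**Definition 2.1** (Stationary Graph). A stationary graph $\mathcal G$ has finitely many series, of which $n$ are observed and the rest are hidden. It is a DAG on the variables $X_t$, $t\in\mathbb Z$. For finitely many triples $(X,Y,\ell)$ with $\ell\ge0$, it has the edges $X_{t-\ell}\to Y_t$ for all $t$. An edge is *instantaneous* if $\ell=0$. If $X=Y$, then $\ell$ is a *self-lag* of $X$.

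A *test* asks whether $a\perp b\mid\mathbf Z$, that is, whether two distinct observed variables are d-separated by a finite set of other observed variables. Two graphs on the same observed series are *Markov equivalent* if they agree on every test, with no limit on the window.

**Definition 2.2** (Clean and Exposed Series). An observed series is *clean* if it has no hidden parent, and *exposed* otherwise. Variables inherit these names. *Non-clean* means exposed or hidden.

- A directed path is *clean* if all its variables after the first are clean. The set $\mathbf{AN}^\circ(y)$ consists of $y$ and the variables with a clean path to $y$.
- We write $x\sim y$ if $x$ and $y$ have a common ancestor. For $x\neq y$, this is d-connection given $\emptyset$.
- We write $u\leadsto y$ if $u$ is clean and has a non-clean child in $\mathbf{AN}(y)$.

Let $\tau$ bound the lags of edges into clean series. The *slice graph* $\mathcal D$ has the observed variables at times $-\tau,\dots,0$ as vertices. Its edges are those of $\mathcal G$ into clean variables at time $0$. Its *pattern* consists of its skeleton and its v-structures, the triples $x\to y\leftarrow z$ with $x,z$ nonadjacent in $\mathcal D$.

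A DAG with this pattern is *admissible* if all its edges point into clean variables at time $0$. If clean variables have no instantaneous parents, then $\mathcal D$ is the only admissible DAG.

**Definition 2.3** (Signature). The signature of $\mathcal G$ consists of the set of clean series, the pattern of $\mathcal D$, and the sets

$$E(U,C)=\{\delta\ge0: U_0\leadsto C_\delta\},\qquad F(C,C')=\{\delta\in\mathbb Z: C_0\sim C'_\delta\},$$

for all clean $U$ and exposed $C,C'$.

Under the assumptions below, each $E$ and $F$ is a union of at most $\sigma$ arithmetic progressions, so the signature has a short description.

### 2.2 Assumptions

**A1 (Markov and faithfulness).** CI among finitely many observed variables coincides with d-separation, and tests are answered exactly.

**A2 (Autoregression).** Every series, observed or hidden, has a self-lag. Different series may have different self-lags.

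**A3 (Known bounds).** We are given integers $\sigma\le\tau$, $\Delta\ge0$ and $L\ge\max(2,\sigma)$ such that:

- every observed series has a self-lag at most $\sigma$;
- edges into clean series have lag at most $\tau$;
- each clean variable has at most $\Delta$ instantaneous parents;
- for $p\in[\sigma]$, each residue class modulo $p$ that meets a set $E(U,C)$ meets it in $[0,L]$.

Every graph satisfying A2 has such bounds. If there are at most $N\geq2$ series in total and all lags are at most $\tau$, then $L=N\sigma\tau$ works (Fact A.7). Hidden series may affect each other and may have observed parents. Every stationary graph has a process satisfying A1 (Fact A.8).

We write $[\mathcal G]$ for the set of graphs that satisfy A2 and A3 and are Markov equivalent to $\mathcal G$. Its members may have any finite number of hidden series.

### 2.3 Theoretical Guarantees

We assume A2 and A3 throughout this section. Complete proofs are in Appendix A.

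For exposed $x,y$, write $x\preceq y$ if $t(x)\le t(y)$ and

$$u\leadsto x\Rightarrow u\leadsto y\ \text{ for all clean }u,\qquad z\sim x\Rightarrow z\sim y\ \text{ for all exposed }z.$$

This relation depends only on the signature, and it holds whenever $x\in\mathbf{AN}(y)$. The set $P(C)=\{p\in[\sigma]:C_0\preceq C_p\}$ therefore contains every self-lag of $C$ that is at most $\sigma$.

**Definition 2.4** (Canonical Graph). Choose an admissible slice graph, and choose $p_C\in P(C)$ for each exposed $C$. The canonical graph has the following edges and all their time shifts:

1. the edges of the chosen slice graph;
2. $C_0\to C_{p_C}$ for each exposed $C$;
3. $U_0\to C_\delta$ whenever $\delta$ is the least element of $E(U,C)$ in its class modulo $p_C$;
4. $H_0\to H_q$, $H_0\to C_1$ and $H_0\to C'_{1+\delta}$, where $q=p_Cp_{C'}$ and $H$ is a new hidden series for each pair $C,C'$ (possibly equal) and each $\delta\in F(C,C')\cap[0,q)$.

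Our first lemma removes the hidden series from d-separation.

**Lemma 2.5** (Separation Criterion). *Consider a test $(a,b,\mathbf Z)$. Let $\mathbf Q=\mathbf Z\cup\{a,b\}$, and let $t_0$ be the earliest time in $\mathbf Q$. Form an undirected graph $\Gamma$ on the observed variables of $\mathbf{AN}(\mathbf Q)$ by making $\{v\}\cup\mathbf{PA}(v)$ a clique for each clean $v\in\mathbf{AN}(\mathbf Q)$ with $t(v)\ge t_0$. Call a vertex $w$ of $\Gamma$ an* outlet *if it is exposed, or $t(w)<t_0$, or $w\leadsto q$ for some $q\in\mathbf Q$.*

*Then $a$ and $b$ are d-connected given $\mathbf Z$ if and only if at least one of the following holds:*

1. *They are connected in $\Gamma-\mathbf Z$.*
2. *They are joined by a chain $a\sim\cdots\sim b$ within $\mathbf Q$, and each is connected in $\Gamma-\mathbf Z$ to an outlet, possibly itself.*

*Proof sketch.* A path between two hidden ancestors of $\mathbf Q$ can be shifted to times before $t_0$ and reattached through self-edges. The new path avoids $\mathbf Z$. Outlets are the points of access to such paths. See Appendix A.2. □

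Exposed variables are outlets, so we immediately obtain the following.

**Corollary 2.6.** *Two exposed variables have a finite separating set if and only if the empty set separates them.*

**Theorem 2.7** (Classification). *Two graphs are Markov equivalent if and only if they have the same signature. Every canonical graph built from the signature of $\mathcal G$ belongs to $[\mathcal G]$.*

*Proof sketch.* Once the slice graphs are aligned, the signature determines everything in Lemma 2.5. Conversely, explicit tests recover each part of the signature. See Appendices A.3 to A.5. □

A relation is *necessary* if it holds in every member of $[\mathcal G]$, and *possible* if it holds in some member. We call $x$ a *direct cause* of $y$ if some directed path from $x$ to $y$ has no observed interior variable.

**Theorem 2.8** (Identifiable Causal Relations). *Let $x\ne y$ be observed.*

1. *The relation $x\in\mathbf{AN}(y)$ is necessary if and only if it holds in every canonical graph.*
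2. *For clean $x$, it is possible if and only if it holds in some canonical graph. If $\Delta=0$, it is possible if and only if it is necessary.*
3. *For exposed $x$, it is possible if and only if $x\preceq z$ for some exposed $z\in\mathbf{AN}^\circ(y)$.*
4. *The relation "$x$ is a direct cause of $y$" is described by the following table.*

| Case | Possible if and only if | Necessary if and only if |
|---|---|---|
| $y$ clean | some admissible slice graph has a shift of $x\to y$ | every admissible slice graph has one |
| $x$ clean, $y$ exposed | $x\leadsto y$ | $x\leadsto y$, and no exposed $z\ne y$ has $x\leadsto z\preceq y$ |
| both exposed | $x\preceq y$ | $x=C_t$, $y=C_{t+p}$ and $P(C)=\{p\}$ |

*Given the signature, each condition can be decided in time $n^\Delta\,\mathrm{poly}(n,\tau,\log L,|t(y)-t(x)|)$.*

*Proof sketch.* Each member contains the observed ancestral relations of a canonical graph. Any edge permitted by $\leadsto$ or $\preceq$ can be added to a canonical graph without changing the signature. See Appendix A.6. □

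**An example.** Let $\sigma=1$ and $\Delta=0$. Give every series a lag-1 self-edge, and let a hidden series drive $X$ and $Y$. Add $U\to X$ at lag 2, $X\to Y$ at lag 3 and $Y\to V$ at lag 1. Then $U$ and $V$ are clean, $E(U,X)=\{2,3,\dots\}$ and $E(U,Y)=\{5,6,\dots\}$.

The tests identify the parents of $U$ and $V$. They establish that $U_0$ is a direct cause of $X_2$ and first affects $Y$ at time 5. They leave open whether $X$ affects $Y$, but they show that any such effect takes at least three steps.

**Comparison with FCI-type methods.** By Corollary 2.6, dependent exposed variables stay adjacent in the ancestral graph of every window. Degrees thus grow with the window, which defeats bounded-degree guarantees. The signature recognizes these adjacencies without trying their conditioning sets.

## 3 SIGNATURE-BASED CAUSAL DISCOVERY

Let $\mathbf W$ be the set of observed variables at times $-\tau,\dots,-1$. Below, $\mathbf J$ ranges over sets of at most $\Delta$ observed variables at time $0$, excluding the pair being tested. Call $\mathbf J$ *screening* for $Y$ if

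$$Y_0\perp Y_{-\ell}\mid\mathbf W\cup\mathbf J\qquad\text{for all }\tau<\ell\le\tau+\sigma.$$

The algorithm uses seven rules, proved in Appendix A.4.

- **T1.** $Y$ is clean if and only if it has a screening set.
- **T2.** Let $Y$ be clean, and let $x\ne Y_0$ be in $\mathbf W$ or be clean at time $0$. Then $x$ and $Y_0$ are nonadjacent if and only if $x\perp Y_0\mid(\mathbf W\setminus\{x\})\cup\mathbf J$ for some $\mathbf J$.
- **T3.** For clean $Y$ and exposed $C$, we have $C_0\to Y_0$ if and only if every screening set for $Y$ contains $C_0$.
- **T4.** Let $X_0,Y_0$ be clean and adjacent. Let $C_0$ be an exposed parent of $Y_0$ but not of $X_0$. Then $X_0\to Y_0$ if and only if some screening set for $X$ contains neither $Y_0$ nor $C_0$.
- **T5.** Let $\Delta=0$, let $Y$ be clean, and let $\ell>\tau$ be a multiple of a self-lag of $Y$. Let $\mathbf W_S$ be the part of $\mathbf W$ on a set $S$ of series with $Y\notin S$. Then $Y_0\perp Y_{-\ell}\mid\mathbf W\setminus\mathbf W_S$ if and only if $\mathbf W_S$ contains no parent of $Y_0$.
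- **T6.** For clean $u$ and observed $y\notin\{u\}\cup\mathbf{PA}(u)$, we have $u\in\mathbf{AN}(y)$ if and only if $u\not\perp y\mid\mathbf{PA}(u)$.
- **T7.** Let $u$ be a clean ancestor of an exposed $y$. Let $\mathbf Z$ consist of the parents of $u$, its clean children in $\mathbf{AN}(y)$, and the other parents of those children. Then $u\leadsto y$ if and only if $u\not\perp y\mid\mathbf Z$.

**Algorithm 1** Signature-Based Discovery

> **Input:** CI tests on the observed series, and the bounds $\sigma,\tau,\Delta,L$.
>
> *Stage 1: clean series and their parents.*
> 1. Classify each series by T1.
> 2. If $\Delta=0$, then for each clean $Y$ find its self-lags by T2, its other parent series by binary splitting with T5, and their lags by T2.
> 3. If $\Delta>0$, find the pattern by T2 to T4 and choose an admissible slice graph.
>
> *Stage 2: exposed series.*
>
> 4. For all clean $U$ and exposed $C$, find $\{\delta\le L+\sigma^2:U_0\in\mathbf{AN}(C_\delta)\}$ by binary search with T6.
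> 5. Find each $E(U,C)$ by binary search with T7.
> 6. Find each $F(C,C')$ by marginal tests at lags $0,\dots,\sigma^2-1$.
> 7. **Return** the signature and a canonical graph.

**Stage 1.** For $\sigma=1$, T1 and T5 use the pair $(Y_{-\tau-1},Y_0)$ of Gao et al. [2026]. Here that pair certifies the absence of hidden parents, and it also tests a whole group of candidate parents at once. Binary splitting is the standard method of group testing [Du and Hwang, 2000].

**Stage 2.** Step 4 supplies the conditioning sets for T7. The self-lags of exposed series are unknown, so each binary search tries all $\sigma$ periods and then eliminates wrong answers (Lemma A.6).

**Computational Analysis.** Let $k$ be the number of exposed series. Let $m$ count the ordered pairs $(X,Y)$, including $X=Y$, such that $Y$ is clean and has a parent on $X$. The algorithm is given neither number.

**Theorem 3.1** (Correctness and Cost). *Under A1 to A3, Algorithm 1 returns the signature of $\mathcal G$ and a member of $[\mathcal G]$, in time $n^\Delta\,\mathrm{poly}(n,\tau,\log L)$. Its number of tests is*

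$$O\!\left(m\Big(\tau+\log\frac{n^2}{m}\Big)+kn\sigma^2\log L\right)\quad\text{if }\Delta=0,$$

*where the first term is zero if $m=0$. For general $\Delta$, the number is $O(\tau n^{\Delta+2}+kn\sigma^2\log L)$.*

For $\sigma=1$ and $\Delta=0$, this is $O(n^2(\tau+\log L))$. Taking $L=N\tau$ gives the bound in the abstract.

**Practical Considerations.** Every test fits in a window of length $O(L+\sigma^2+\tau)$. Conditioning sets can be large, and dependence at long lags can be weak. The theorem counts exact tests and gives no sample-size guarantee.

## 4 LOWER BOUNDS

The following bounds apply to the worst-case number of tests of any adaptive algorithm that identifies the Markov equivalence class. The algorithm may be randomized and err with probability at most $1/3$.

**Theorem 4.1** (Optimality and Sharpness). *Let $n\ge4$.*

1. *Under A1 to A3 with $\sigma=1$ and $\Delta=0$, one needs $\Omega(n^2(\tau+\log L))$ tests. With no hidden series and at most $m$ parent pairs, where $2n\le m\le n^2$, one needs $\Omega(m(\tau+\log(n^2/m)))$ tests.*
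2. *If one hidden series may lack a self-lag, one needs $\Omega(2^n)$ tests. The same holds if instead one observed series may lack a self-lag. Both bounds hold with two hidden series and all lags in $\{1,2\}$.*
3. *Under A1 to A3 with $1\le\Delta\le n-3$, one needs $\Omega\big(\binom{n-2}{\Delta}\big)$ tests.*

*Proof sketch.* Part 1 counts signatures. For parts 2 and 3, we hide a subset of the series so that a test reports independence only if its conditioning set guesses that subset. See Appendix A.8. □

## 5 CONCLUSION

When every series has memory, finite CI tests reveal the signature and nothing more. Without instantaneous effects, the signature can be learned in polynomial time on arbitrarily dense graphs. For lag-1 self-edges, hidden confounding adds exactly $\Theta(n^2\log L)$ to the order of the worst-case cost. Exponential search is unavoidable once a single series is exempt from autoregression. Appendix B discusses the limits of these results.

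# Appendix

## A Theoretical Guarantees

### A.1 Standard Facts

We use four facts about finite graphs.

- **S1** [Lauritzen et al., 1990]. We have $a\perp b\mid\mathbf Z$ if and only if $\mathbf Z$ separates $a$ from $b$ in the moral graph of $\mathbf{AN}(\mathbf Z\cup\{a,b\})$. The moral graph makes each *family* $\{v\}\cup\mathbf{PA}(v)$ a clique.
- **S2** (a consequence of S1). If $\mathbf{PA}(y)\subseteq\mathbf Z$, $x\notin\mathbf Z$, and $\mathbf Z\cup\{x\}$ contains no descendant of $y$, then $x\perp y\mid\mathbf Z$.
- **S3** [Verma and Pearl, 1990; Chickering, 1995]. An edge $u\to v$ is *covered* if $\mathbf{PA}(v)=\mathbf{PA}(u)\cup\{u\}$. Reversing it preserves acyclicity and d-separation. Two DAGs with the same pattern are joined by a sequence of covered reversals that involves only edges on which they differ.
- **S4** [Dor and Tarsi, 1992]. In polynomial time one can extend a partially directed graph to a DAG with the same skeleton and v-structures, or report that no such extension exists.

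A d-connecting path or moral path, together with the ancestral relations it requires, involves finitely many variables. It exists in $\mathcal G$ exactly when it exists in all sufficiently long finite time segments. Hence S1 and S2 hold in $\mathcal G$.

### A.2 Proof of Lemma 2.5

Let $\mathbf A=\mathbf{AN}(\mathbf Q)$. Let $\mathbf B$ consist of the variables of $\mathbf A$ that are hidden or earlier than $t_0$, so that $\mathbf B\cap\mathbf Q=\emptyset$. The skeleton on $\mathbf A$ and the moral graph of $\mathbf A$ have the same connected components.

*Step 1: $a$ and $b$ share a component exactly when a $\sim$-chain in $\mathbf Q$ joins them.* The sets $\mathbf{AN}(q)$, $q\in\mathbf Q$, are connected, and they cover all vertices and edges on $\mathbf A$. Two of them intersect exactly when $q\sim q'$.

*Step 2: $\mathbf B\cap\mathbf K$ is connected for each component $\mathbf K$.* Take $v,w\in\mathbf B\cap\mathbf K$ and a skeleton path between them in $\mathbf K$. Choose one self-lag for each series. Shift the path backwards by a common multiple of these self-lags, large enough to put the whole path before $t_0$.

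Each shifted variable is an ancestor of the original through self-edges. The shifted path therefore lies in $\mathbf B\cap\mathbf K$. So do the chains of self-edges joining $v$ and $w$ to their shifts, because a hidden variable has hidden predecessors on its series and an early variable has early ones.

*Step 3: every outlet is in $\mathbf B$ or morally adjacent to $\mathbf B$.* Every non-clean variable has a hidden parent, by definition if it is exposed and by A2 if it is hidden. This handles exposed outlets. If $w\leadsto q$, then $w$ has a non-clean child in $\mathbf A$, and so shares a family with a hidden parent of that child. Early outlets lie in $\mathbf B$.

*Sufficiency.* The graph $\Gamma$ is a subgraph of the moral graph, so condition 1 gives a moral path avoiding $\mathbf Z$. Under condition 2, Steps 1 and 3 connect both $a$ and $b$ to the same set $\mathbf B\cap\mathbf K$ while avoiding $\mathbf Z$. Step 2 completes the connection. Apply S1.

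*Necessity.* Take a moral path from $a$ to $b$ avoiding $\mathbf Z$. If it lies in $\Gamma$, condition 1 holds. Otherwise its first edge outside $\Gamma$ starts at an observed variable $w$. That edge lies in the family of some $v\in\mathbf A$ that is earlier than $t_0$ or non-clean.

In the first case, $t(w)<t_0$. In the second, $w$ is exposed or is a clean parent of $v$. Either way $w$ is an outlet. The same argument applies from $b$, and Step 1 gives the $\sim$-chain. □

### A.3 The Signature Determines Every Test

**Lemma A.1** (Reduction to Exposed Variables). *Let $x,y$ be observed and let $u$ be clean.*

*(a) $u\leadsto y$ if and only if $u\leadsto z$ for some exposed $z\in\mathbf{AN}^\circ(y)$.*

*(b) $u\in\mathbf{AN}(y)$ if and only if $u\in\mathbf{AN}^\circ(y)$ or $u\in\mathbf{AN}^\circ(v)$ for some $v\leadsto y$.*

*(c) $x\sim y$ if and only if there are $x'\in\mathbf{AN}^\circ(x)$ and $y'\in\mathbf{AN}^\circ(y)$ such that either both are exposed and $x'\sim y'$, or one is a clean ancestor of the other.*

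*Consequently, two graphs satisfying A2 with the same clean series, slice graph and sets $E,F$ are Markov equivalent.*

*Proof.* If a directed path to $y$ contains a non-clean variable, the last one is $y$ or a parent of a clean variable. It is therefore exposed and belongs to $\mathbf{AN}^\circ(y)$. This proves (a).

It also shows that every ancestor of $y$ is a clean member of $\mathbf{AN}^\circ(y)$ or an ancestor of an exposed member. Applying this to a common ancestor of $x$ and $y$ proves (c). For (b), cut the path just before its first non-clean variable, if it has one. The reverse implications are immediate.

The slice graph determines $\mathbf{AN}^\circ$. By (a) to (c), the stated data then determine $\leadsto$, the clean members of $\mathbf{AN}(\mathbf Q)$, and $\sim$ on $\mathbf Q$. They thus determine the edges of $\Gamma$ and which vertices reachable from $a$ or $b$ are outlets. Apply Lemma 2.5. □

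**Lemma A.2** (Reorientation). *Replacing the slice graph of $\mathcal G$ by an admissible one, at all times, gives a member of $[\mathcal G]$ with the same signature. The variables reachable from a non-clean variable by a directed path are unchanged. The same holds for clean paths.*

*Proof.* Two admissible DAGs differ only on edges between clean variables at time $0$. By S3, it suffices to reverse one covered edge $U_0\to V_0$ together with its shifts.

All parents of $U_0$ and $V_0$ lie in the slice graph, so every shift is covered in $\mathcal G$. A reversal at one time changes no parent set at another time. Applying S3 on finite segments shows that acyclicity and d-separation are preserved. In particular, $F$ is preserved.

Suppose a directed path from a non-clean variable uses $U_t\to V_t$. It enters $U_t$ from a parent, which is also a parent of $V_t$, so the path can skip $U_t$. This argument also works for the inverse reversal. It proves both reachability claims, and hence $E$ is preserved.

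Finally, $U$ and $V$ stay clean and keep their lagged parents, and their numbers of instantaneous parents are exchanged. So A2 and A3 still hold. □

### A.4 Proofs of T1 to T7

**T1.** If $Y$ is clean, its instantaneous parents form a screening set by S2. If $Y$ is exposed, choose a multiple $\ell$ of one of its self-lags in $(\tau,\tau+\sigma]$. Then $Y_{-\ell}\sim Y_0$, and Corollary 2.6 rules out every screening set.

**T2.** Adjacent variables cannot be separated. For a nonadjacent pair, one endpoint is clean, lies at time $0$ and is not an ancestor of the other. Take $\mathbf J$ to be its instantaneous parents and use S2.

The next two rules use the following observation.

> $(*)$ If a clean path from an exposed variable to a clean $Y_0$ avoids $\mathbf W\cup\mathbf J$, then $\mathbf J$ is not screening for $Y$.

To see this, choose $\ell$ as in T1 and apply Lemma 2.5. The path connects $Y_0$ to an outlet. The variable $Y_{-\ell}$ is the earliest in the test, so its self-parent is an outlet. Since $Y_{-\ell}\sim Y_0$, condition 2 holds.

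**T3.** If $C_0\to Y_0$, apply $(*)$ to this edge. Otherwise the instantaneous parents of $Y_0$ form a screening set without $C_0$.

**T4.** If $X_0\to Y_0$, use the instantaneous parents of $X_0$. Otherwise apply $(*)$ to $C_0\to Y_0\to X_0$.

**T5.** If $\mathbf W_S$ contains no parent, use S2. Otherwise let $X_s\in\mathbf W_S$ be a parent. Choose a common multiple $M$ of $\ell$ and a self-lag of $X$. The path

$$Y_0\leftarrow X_s\leftarrow\cdots\leftarrow X_{s-M}\to Y_{-M}\to\cdots\to Y_{-\ell}$$

has no collider and avoids $\mathbf W\setminus\mathbf W_S$.

**T6.** A directed path out of $u$ avoids $\mathbf{PA}(u)$ and is open. If no such path reaches $y$, use S2.

**T7.** The set $\mathbf Z$ is finite, observed and contained in $\mathbf{AN}(y)\setminus\{y\}$. If $u\leadsto y$, both endpoints are outlets and $u\sim y$, so Lemma 2.5 gives dependence. Otherwise every child of $u$ in $\mathbf{AN}(y)$ is clean. Then $\mathbf Z$ is the entire moral neighborhood of $u$, and S1 gives separation. □

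**Lemma A.3** (Recovery of the Pattern). *The tests in T1 to T4 determine the clean series and the pattern.*

*Proof.* T1 gives the clean series, and T2 and T3 give the skeleton. Consider a triple $x-y-z$ in $\mathcal D$ with $x,z$ nonadjacent. It can be a v-structure only if $y$ is clean at time $0$, so assume this. If neither endpoint is clean at time $0$, the triple is a v-structure.

Otherwise, say that $x$ is clean at time $0$. If $z$ is exposed at time $0$, use T4. In the remaining cases, T2 has found a set separating $x$ from $z$. That set blocks the triple, so $y$ is a collider exactly when the set omits $y$. □

### A.5 Proof of Theorem 2.7

Suppose two graphs have the same signature. Lemma A.2 lets us give them the same slice graph, and Lemma A.1 shows that they are equivalent.

Conversely, equivalent graphs have the same clean series and pattern by Lemma A.3. Use Lemma A.2 to give them the same slice graph. By T6, they agree on which clean variables are ancestors of each exposed variable. T7 then uses the same conditioning sets in both graphs, so they have the same sets $E$. Marginal tests give the same sets $F$.

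The claim about canonical graphs follows from the next two lemmas.

**Lemma A.4** (Periodicity). *If $p\in P(C)$ and $p'\in P(C')$, then $F(C,C')$ is invariant under translation by $\pm p$ and $\pm p'$.*

*Proof.* By the definition of $\preceq$, the set is closed under adding $-p$ and under adding $p'$. Now use $p=pp'+(p'-1)(-p)$ and $-p'=p'(-p)+(p-1)p'$. □

**Lemma A.5** (Realization). *Start with a canonical graph for $\mathcal G$. Add finitely many edges $u\to y$ with $u\leadsto y$ and $y$ exposed, and at most one edge $x\to z$ between distinct exposed variables with $x\preceq z$. Include all their shifts. The resulting graph $\mathcal G'$ belongs to $[\mathcal G]$.*

*Proof.* The symbols $\leadsto$ and $\sim$ refer to $\mathcal G$ unless stated otherwise.

*Acyclicity.* A cycle must consist of observed variables at a single time. Every edge between observed variables, apart from the shifts of $x\to z$, is an ancestral relation in $\mathcal G$. So we may assume that the cycle uses $x\to z$ and returns to $x$ along such relations.

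Its last edge is instantaneous and enters the exposed variable $x$. That edge is therefore $u\to x$ with $u\leadsto x$, and $z$ is an ancestor of $u$ in $\mathcal G$. But $x\preceq z$ gives $u\leadsto z$, which makes $\mathcal G$ cyclic.

*No relation is lost.* Since $0\in F(C,C)$, each exposed series receives a hidden parent, so the clean series are unchanged. The set $E(U,C)$ is closed under adding $p_C$, so items 2 and 3 of Definition 2.4 produce all of it. By Lemma A.4, item 4 produces all of $F(C,C')$.

*No relation is gained.* For observed $v$, define

$$R(v)=\{u:u\leadsto v\},\qquad T(v)=\{w\text{ observed}:w\sim v\}.$$

We claim that both sets can only grow along an edge of $\mathcal G'$ between observed variables. This is clear for edges that are ancestral relations in $\mathcal G$. For $x\to z$, the inclusion $R(x)\subseteq R(z)$ is part of $x\preceq z$. By Lemma A.1(b), every clean ancestor of $x$ is then an ancestor of $z$. Lemma A.1(c) and the rest of the definition of $\preceq$ give $T(x)\subseteq T(z)$.

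Hidden series in $\mathcal G'$ have no observed parents. Hence if $u\leadsto y$ in $\mathcal G'$, then $u$ has an exposed child $v$ with an observed directed path to $y$. This gives $u\in R(v)\subseteq R(y)$.

Finally, suppose that observed variables $v,w$ have a common ancestor in $\mathcal G'$. Let $v',w'$ be the first observed variables on the two paths from it. Either $v'=w'$, or both are children of one chain of hidden self-edges from item 4. In both cases $v'\sim w'$, using Lemma A.4 in the second. Thus $w'\in T(v')\subseteq T(v)$, and by symmetry $v\in T(w')\subseteq T(w)$.

So $\mathcal G'$ has the signature of $\mathcal G$ and satisfies A2 and A3. The first part of Theorem 2.7 gives equivalence. □

### A.6 Proof of Theorem 2.8

*Part 1.* Canonical graphs are members of $[\mathcal G]$, which gives one direction. For the other, take any member. Build the canonical graph from its slice graph and from self-lags $p_C\le\sigma$ that it has. Every edge between observed variables in that canonical graph is an ancestral relation in the member. Directed paths between observed variables in a canonical graph use only such edges.

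*Part 2.* By T6, the observed descendants of a clean $x$ depend only on $\mathbf{PA}(x)$ and the test answers. Every member shares its slice graph with a canonical graph. If $\Delta=0$, there is only one admissible slice graph.

*Part 3.* By Lemma A.2, the exposed members of $\mathbf{AN}^\circ(y)$ are the same throughout $[\mathcal G]$. If a member has a directed path from $x$ to $y$, its last non-clean variable is a suitable $z$. Conversely, take a canonical graph and, if $z\ne x$, add $x\to z$ by Lemma A.5.

*Part 4.* The direct causes of a clean variable are its parents, so the first row follows from Lemma A.2. In the other two rows, a direct cause must satisfy $x\leadsto y$ or $x\preceq y$, respectively. Lemma A.5 shows that these conditions make the relation possible.

For necessity in the second row, suppose $x\leadsto y$. In any member, follow a path from $x$ through a non-clean child to $y$. The first observed variable $z$ after $x$ is exposed and satisfies $x\leadsto z\preceq y$. If only $z=y$ has these properties, then $x$ is a direct cause of $y$.

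If some $z\ne y$ has them, add $x\to z$ and $z\to y$ to a canonical graph by Lemma A.5. Then delete all shifts of $x\to y$, if present. Each deleted edge is bypassed through an exposed variable, so the signature is unchanged. The resulting member has no hidden mediators, so $x$ is not a direct cause of $y$ in it.

For necessity in the third row, the only direct causal relations between exposed variables of a canonical graph are its chosen self-edges. Such an edge occurs for every choice exactly when $P(C)=\{p\}$. In that case A3 forces it in every member.

*Running time.* For clean $x$, ancestry requires one canonical graph for each feasible parent set of $x$. There are at most $n^\Delta$ candidates. To check one, orient the pattern at $x$ accordingly, apply S4, and verify that the result is admissible. The same enumeration at $y$ decides the first row of the table.

For exposed $x$ on $C$, the choice of slice graph is irrelevant by Lemma A.2. A path from $x$ in a canonical graph follows $C$ until it ends or enters a clean variable. By T6, the descendants of that clean variable do not depend on the chosen self-lags. So only the at most $\sigma$ choices of $p_C$ matter.

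What remains is reachability between times $t(x)$ and $t(y)$, and evaluation of $\preceq$. The latter compares shifted sets $E$ and $F$, which can be done class by class modulo a common period at most $\sigma^2$. □

### A.7 Proof of Theorem 3.1

A *ray set with bound $M$* is a union, possibly empty, of progressions $\{a,a+p,\dots\}$ with a common $p\in[\sigma]$ and starting points $0\le a\le M$.

**Lemma A.6** (Search with an Unknown Period). *Let $2\le M\le M'$, and suppose that $R$ agrees on $[0,M']$ with a ray set with bound $M$. Such a ray set can be found with $O(\sigma^2\log M)$ membership queries in $[0,M']$, in time $\mathrm{poly}(\sigma,\log M')$. If $R$ is itself a ray set with bound $M$ and $M'\ge M+\sigma^2$, the output equals $R$.*

*Proof.* For each $p\in[\sigma]$ and each class modulo $p$, use binary search for the first member in $[0,M]$, as if membership were monotone in that class. This gives $\sigma$ candidates. The candidate for a correct period agrees with $R$ on $[0,M']$.

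While two candidates differ on $[0,M']$, query a point of difference and discard the wrong one. For periods $p$ and $q$, the first point of difference is found by comparing least elements in each class modulo $pq$. A correct candidate is never discarded, so every survivor is correct.

For the last claim, any two ray sets with bound $M$ have a common period at most $\sigma^2$ from $M$ onwards. □

*Correctness.* Stage 1 finds an admissible slice graph by T1 to T5, Lemma A.3 and S4. By Lemma A.2, we may treat it as the true one without changing any test answer.

The sets $\{\delta:U_0\in\mathbf{AN}(C_\delta)\}$ and $E(U,C)$ are closed under adding a self-lag of $C$. Step 4 applies Lemma A.6 with $M=M'=L+\sigma^2$. Its queries are answered by T6, except that a parent of $U_0$ is known not to be a descendant.

Step 5 applies the lemma with $M=L$ and $M'=L+\sigma^2$. For a query $\delta$, Step 4 tells us whether $U_0$ is an ancestor of $C_\delta$, and which of its clean children are. If $U_0$ is not an ancestor, the answer is no. Otherwise T7 gives the answer.

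By Lemma A.4, $F(C,C')$ has a period at most $\sigma$. Two such sets that agree on $\sigma^2$ consecutive integers are equal. So Step 6 determines $F$, with $0\in F(C,C)$ requiring no test. Theorem 2.7 justifies Step 7.

*Number of tests.* Stage 2 uses $O(kn\sigma^2\log L)$ tests. For general $\Delta$, Stage 1 examines $O(n^2\tau)$ pairs, each with at most $n^\Delta$ sets $\mathbf J$.

For $\Delta=0$, T1 costs $n\sigma\le m\tau+k\sigma$ tests. Suppose a clean $Y$ has $d_Y\ge1$ parent series. Arrange the other series as the leaves of a balanced binary tree. Apply T5 at the root and at both children of every node that contains a parent series.

At depth $j$, at most $\min(2^j,d_Y)$ nodes contain one. The splitting therefore costs $O(d_Y(1+\log(n/d_Y)))$ tests, and finding the lags costs $d_Y\tau$ more. Since $\sum_Yd_Y=m$, concavity gives $\sum_Yd_Y\log(n/d_Y)\le m\log(n^2/m)$.

All other operations use S4 or compare progressions, so they take polynomial time. □

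### A.8 Proof of Theorem 4.1

*Part 1.* An algorithm making $q$ tests identifies a uniformly random member of a family of $f$ inequivalent graphs with probability at most $2^q/f$. Give every series a lag-1 self-edge. Within each of the following families, the signatures are distinct.

- With no hidden series, choose any cross edges with lags in $[\tau]$. This gives $2^{n(n-1)\tau}$ graphs.
- Give each of $\lfloor n/2\rfloor$ series $C$ a private hidden parent. For each remaining series $U$ and each $C$, add one edge $U\to C$ with any lag $e\in[L]$. Then $E(U,C)=\{e,e+1,\dots\}$, so we get $L^{\lfloor n/2\rfloor\lceil n/2\rceil}$ graphs.
- With no hidden series, fix $m-n$ cross pairs and give each any subset of $[\tau]$ as its lags. This gives at least $2^{\tau m/2}$ graphs.
- With no hidden series, choose any $m-n$ cross pairs at lag 1. This gives $\binom{n(n-1)}{m-n}\ge(n^2/m)^{m/2}$ graphs.

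Taking logarithms proves both bounds.

*Parts 2 and 3.* Let $r=n-2$, with observed series $Y,C^0,\dots,C^r$. A hidden series $H$ has a lag-1 edge to every $C^i$. Every series has a lag-1 self-edge unless stated otherwise. For $S\subseteq[r]$, define $\mathcal G_S$ as follows.

- **For part 2**, add a hidden series $K$ with $K_{t-2}\to Y_t$. Add $C^i_{t-1}\to Y_t$ for $i\in S$, and $K_{t-2}\to C^i_{t-1}$ for $i\in[r]\setminus S$. Omit the self-edge of $K$ in the first version and that of $Y$ in the second. Put $t^*=t-1$.
- **For part 3**, require $|S|=\Delta$. Add $C^i_t\to Y_t$ for $i\in S$, and $Y_t\to C^i_t$ for $i\in[r]\setminus S$. Put $t^*=t$.

For a test with conditioning set $\mathbf Z$, define $S_t=\{i\in[r]:C^i_{t^*}\in\mathbf Z\}$.

*Claim: the test can report independence in $\mathcal G_S$ only if some endpoint $Y_t$ has $S_t=S$.*

In the moral graph of the test, the variables of $H$ form a connected set that avoids $\mathbf Z$. An endpoint on any $C^i$ is adjacent to this set. An endpoint $Y_t$ with $S_t\ne S$ also reaches it while avoiding $\mathbf Z$:

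- If $i\in S\setminus S_t$, use $Y_t-C^i_{t^*}-H_{t^*-1}$.
- If $i\in S_t\setminus S$, the family of $C^i_{t^*}$ is a clique. Use $Y_t-K_{t-2}-H_{t-2}$ in part 2, and $Y_t-H_{t-1}$ in part 3.

The claim follows from S1.

Next, in $\mathcal G_S$ the observed parents of $Y_0$ separate it from $C^0_0$. In part 3 this is S2. In part 2, no $C^i$ with $i\in[r]\setminus S$ meets the ancestral set of this test. After the conditioning set is removed, the moral component of $Y_0$ therefore contains only $Y_0$ and variables of $K$. This test has $S_0=S$, so by the claim it reports dependence in every other graph of the family. The graphs are thus pairwise inequivalent.

Fix the algorithm's random choices and follow its first $q$ tests when every answer is "dependent". By the claim, these tests exclude at most $2q$ graphs, and all other graphs receive the same output. On a family of size $f$, the success probability is at most $(2q+1)/f$. Substitute $f=2^r$ or $f=\binom r\Delta$. □

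### A.9 Two Facts about the Assumptions

**Fact A.7.** *If there are at most $N\ge2$ series and all lags are at most $\tau$, then $L=N\sigma\tau$ satisfies A3.*

*Proof.* Let $\delta$ be the least element of $E(U,C)$ in a class modulo $p\le\sigma$. Take a directed path from $U_0$ through a non-clean child to $C_\delta$. Suppose two variables after $U_0$ lie on the same series at times congruent modulo $p$. Delete the segment between them and shift the rest of the path backwards. This keeps the first edge and gives a smaller element of the same class, a contradiction. So the path has at most $Np$ edges, and $\delta\le Np\tau$. □

**Fact A.8.** *Every stationary graph has a stationary structural causal model satisfying A1.*

*Proof.* Every finite DAG has a faithful binary model [Meek, 1995]. For each finite time interval $I$, take an independent copy of such a model on the segment of $\mathcal G$ over $I$. Use the same model for intervals of equal length. Let $X_t$ list its values in all copies with $t\in I$, indexed by the length of $I$ and the position of $t$ in $I$. The resulting mechanisms and law are invariant under time shifts.

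A CI statement holds in this independent product exactly when it holds in every copy. A d-separation holds in $\mathcal G$ exactly when its restriction holds in every segment. So the two notions coincide. □

Thus every graph used in the completeness and lower-bound proofs is realized by a process.

## B Limitations and Future Work

**Limitation 1: Exact tests.** The results are theoretical, and we report no experiments. Weak or very long self-lags can produce dependence that is hard to detect. A finite-sample analysis would need quantitative assumptions.

**Limitation 2: Scope of completeness.** Completeness refers to all CI statements about finitely many observed variables, within the class defined by A2 and A3. Conditioning on infinite histories, using a parametric model, or knowing the number or lags of the hidden series can reveal more.

**Future Work.** The bounds match when $\sigma=1$ and $\Delta=0$. We do not determine the optimal dependence on $\sigma$. For fixed $\Delta\ge1$, the exponent of $n$ lies between $\Delta$ and $\Delta+2$.
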